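# Accumulated Aggregation Error in Over-the-Air Federated Learning: A Log-Squared Law for All Transceivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning (FL), the global model is a running sum of aggregated updates, so it is perturbed by the running sum of the aggregation errors. We determine how small this accumulated error can be with $K$ devices, $T$ rounds, independent Gaussian updates, and one real channel use per model coordinate per round. Under the usual per-round scaling transceivers it grows linearly in $T$. We prove that its minimum over all causal transceivers without channel-output feedback, including digital and learned ones, is $\Theta(\ln^2\min\{K,T\})$ divided by the effective signal-to-noise ratio. When $T$ is at most a small power of $K$, we find the exact leading constant and show that a linear filter across rounds attains it. For long horizons, a hybrid digital–analog design keeps the error bounded in $T$. The converse follows from a linearization theorem that holds uniformly in the block length: with many devices, every accurate low-power code obeys the trace inequality that governs linear codes.

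**Index Terms.** Federated learning, over-the-air computation, joint source–channel coding, Fisher information.

## I. Introduction

Federated learning (FL) trains a shared model by repeatedly averaging updates computed at edge devices. Over-the-air computation (AirComp) lets the wireless channel form this average [2], so the uplink bandwidth does not grow with the number of devices. In exchange, every round adds an aggregation error to the model.

Transceivers are usually designed to minimize the mean squared error (MSE) of this aggregation [3], [4]. Zou, Wang, Chen, Zhou, and Zhou [1] argued that the design should account for the errors accumulated over the whole training run. They minimized the time-average MSE under a long-term power budget and built the resulting power control structure into a neural network.

### A. Motivation and Contributions

The time-average MSE is a sum of squared errors, whereas the model is displaced by the sum of the errors themselves. A transceiver with memory can make errors from different rounds cancel. This leaves open the question behind [1]: *how much aggregation error must accumulate, whatever transceiver is designed or learned?*

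Cut-set arguments give only a constant lower bound, because running sums have the same entropy as their increments. A classical central limit argument does not apply either, because the model dimension may far exceed the number of devices. Our contributions are as follows.

- We prove that the minimum accumulated error is $\Theta(\gamma^{-1}\ln^2\min\{K,T\})$, where $\gamma$ is the effective signal-to-noise ratio (Theorem 2). For $T\le K^c$, it is asymptotically $\gamma^{-1}$ times the squared mean singular value of the prefix-sum matrix.
- We prove a linearization theorem for arbitrary measurable encoders and decoders, with constants independent of the dimension (Theorem 3). This is the main technical result.
- We give two designs that together attain this order using only current, local channel state information (CSI).
- We bound the convergence of FL in terms of the accumulated error (Theorem 1). For actual stochastic gradients, a damped filter reduces the channel's contribution to $O(\ln^2T/T)$.

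The exponent $c$ is small and the required $K$ is very large. For $T>K^c$ our bounds match in order but not in the constant.

### B. Related Works

*1) AirComp-assisted FL.* The designs in [1], [3], [4] optimize scalings of the current update. The convergence bound in [1] has a term proportional to the time-average MSE, which does not vanish with $T$. Wen, Xing, and Simeone [5] use device memory to resend updates lost in deep fades. Receiver noise still enters their bound at order $T^{-1/2}$.

*2) Optimality of analog transmission.* Uncoded transmission is optimal in several matched or low-power Gaussian networks [2], [6]–[8]. These results do not cover the highly unequal weights produced by running sums. The best linear code for a weighted source is classical [9]. Razavikia [10] showed that exact noiseless computation of certain functions in one channel use forces continuous encoders to have an affine form. Theorem 3 allows noise, approximate recovery, discontinuous encoders, and any block length. Its use of score projections and Hermite expansions is indebted to Barron's proof of the entropic central limit theorem [11].

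*3) Correlated noise in private learning.* Dyadic trees [12] and factorizations of the prefix-sum matrix [13], [14] reduce accumulated privacy noise, and the factor $\ln^2T/\pi^2$ appears in [14]. The effect of such noise on optimization is studied in [15], and a damped square-root filter is used in [16]. Our designs borrow these constructions. The lower bounds in that literature rest on privacy and do not apply to a power-limited channel.

### C. Organization and Notations

Section II gives the model and Section III states the main result. Sections IV and V treat achievability and the converse. Section VI concludes.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Differential entropy $\mathsf h$ and mutual information $\mathsf I$ are in nats. The relation $a\lesssim b$ means $a=O(b)$. Symbols introduced in an appendix are local to it.

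## II. System Model

### A. Federated Learning Model

The devices minimize $F=\frac1K\sum_kF_k$ over $\mathbb R^N$. In round $t=1,\dots,T$, device $k$ starts from $w(t)$ and takes $\phi$ stochastic gradient steps of size $\lambda$. Let $\theta_k(t)$ be the sum of these $\phi$ stochastic gradients, and let $\theta(t)=\frac1K\sum_k\theta_k(t)$. The server forms an estimate $\hat\theta(t)=\theta(t)+e(t)$ and sets
$$w(t+1)=w(t)-\lambda\hat\theta(t).$$

### B. Over-the-Air Federated Learning

After phase compensation, as in [1], the server receives
$$y(t)=\sum_{k=1}^K|h_k(t)|\,x_k(t)+n(t)\in\mathbb R^N,\qquad n(t)\sim\mathcal N(0,\sigma^2I).$$
The noise is independent across rounds. The coefficients $h_k(t)$ are independent copies of a variable $h$ with $\mathbb E|h|^2<\infty$. Every device satisfies
$$\frac1{NT}\sum_{t=1}^T\mathbb E\|x_k(t)\|^2\le\bar P.\tag{1}$$
Unless stated otherwise, $\mathbb E|h|^{-2}<\infty$. This includes static channels and Nakagami fading with shape parameter above one. Define
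$$\gamma=\frac{\bar P}{\sigma^2\,\mathbb E|h|^{-2}}.$$

**Definition 1.** In a *transceiver*, $x_k(t)$ is any measurable function of $\theta_k(1),\dots,\theta_k(t)$, and $\hat\theta(t)$ is any measurable function of $y(1),\dots,y(t)$. Both may also depend on shared randomness and on all channel coefficients, including future ones.

This class contains the designs of [1], lattice and other digital codes, and neural encoders and decoders of any size. The encoders do not observe the channel output.

## III. Convergence Analysis and Problem Formulation

### A. Preliminary

The following assumptions are used only in Theorem 1 and Proposition 3.

**Assumption 1.** Each $F_k$ is $L$-smooth, and $\Delta=F(w(1))-\inf F$ is finite.

**Assumption 2.** Given the past and the channel, the stochastic gradients are unbiased, independent across devices, and have variance at most $\xi^2$.

**Assumption 3.** For some $\chi\ge1$ and all $w$, we have $\frac1K\sum_k\|\nabla F_k(w)\|^2\le\chi\|\nabla F(w)\|^2$.

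### B. Convergence Analysis

Put
$$G=\frac1T\sum_t\mathbb E\|\nabla F(w(t))\|^2,\qquad G_0=\frac{3\Delta}{\lambda\phi T}+\frac{3\lambda L\xi^2}K+6\lambda^2L^2\phi\xi^2.$$

**Theorem 1.** Write $e(t)=a(t)-a(t-1)+d(t)$, where $a(0)=0$ and $a(t)$ is determined by the end of round $t$. Suppose that $d(t)$ has mean zero given the past and the mini-batches of round $t$. If Assumptions 1–3 hold and $4\lambda\phi L\sqrt\chi\le1$, then
$$G\le G_0+\frac{3\lambda^2L^2}T\sum_t\mathbb E\|a(t)\|^2+\frac{3\lambda L}{2\phi T}\sum_t\mathbb E\|d(t)\|^2.\tag{2}$$

*Proof.* See Appendix A, which uses the perturbed-iterate method, as in [5], [15]. ∎

The choice $d=0$, $a(t)=\sum_{\tau\le t}e(\tau)$ is available for every transceiver. The channel then enters (2) only through the accumulated error.

### C. Problem Formulation

The MSE expression minimized in [1] is exact for uncorrelated normalized updates. Accordingly, for transceiver design we replace the $\theta_k(t)$ by independent vectors $s_k(t)\sim\mathcal N(0,I_N)$. Let $\hat s(t)$ be the server's estimate of $s(t)=\sum_ks_k(t)$. The *accumulated error* is
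$$D=\frac1{NT}\sum_{t=1}^T\mathbb E\Big\|\sum_{\tau\le t}\big(\hat s(\tau)-s(\tau)\big)\Big\|^2.$$
Let $D^\star$ be its infimum over all transceivers satisfying (1).

For the transceivers of [1], errors in different rounds are uncorrelated, so $D=\frac1T\sum_t(T-t+1)\,\mathbb E\,\mathrm{MSE}(t)$. For example, channel inversion with a fixed scale gives $D=(T+1)/(2\gamma)$.

Let $A_T$ be the $T\times T$ lower triangular matrix of ones. Its singular values are $\big(2\sin\frac{(2i-1)\pi}{4T+2}\big)^{-1}$ for $i=1,\dots,T$ [14]. They lie in $[1/2,T]$, and their mean is
$$\nu_T=\frac{\|A_T\|_*}T=\frac{\ln T}\pi+O(1).$$

**Theorem 2 (Log-squared law).** Let $c=1/5000$. Fix $\bar P/\sigma^2$ and the law of $h$. As $K\to\infty$, uniformly in $N$ and $T$,
$$(1-o(1))\,\nu^2_{\min\{T,\lfloor K^c\rfloor\}}\ \le\ \gamma D^\star\ \le\ (1+o(1))\,\nu^2_{\min\{T,\lfloor\sqrt K\rfloor\}}.\tag{3}$$
In particular, for all sufficiently large $K$, all $T\ge2$, and all $N$,
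$$D^\star=\Theta\!\left(\frac{\ln^2\min\{K,T\}}\gamma\right)$$
with absolute implied constants. For $T\le K^c$, we have $D^\star=(1+o(1))\,\nu_T^2/\gamma$.

*Proof.* The upper bound follows from Propositions 1 and 2. The lower bound follows from Proposition 4 and monotone convergence. ∎

## IV. Transceiver Design

### A. Linear Filtering Across Rounds

Choose a lower triangular $C$ with $C^{\mathsf T}C=(A_T^{\mathsf T}A_T)^{1/2}$, by Cholesky factorization in reverse order. Put $B=A_TC^{-1}$. Then
$$BB^{\mathsf T}=(A_TA_T^{\mathsf T})^{1/2},\qquad\|B\|_F^2=\|C\|_F^2=T\nu_T.\tag{4}$$
Device $k$ transmits
$$x_k(t)=\frac{\sqrt\eta}{|h_k(t)|}\sum_{\tau\le t}C_{t\tau}s_k(\tau),$$
and the server applies the causal filter $C^{-1}/\sqrt\eta$.

**Proposition 1.** For all $K$, $N$, and $T$, we have $D^\star\le\nu_T^2/\gamma$.

*Proof.* By (4), the choice $\eta=\sigma^2\gamma/\nu_T$ meets (1). In each coordinate, the vector of accumulated errors is $B/\sqrt\eta$ times the noise vector. Hence $D=\sigma^2\nu_T/\eta$. ∎

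**Remark 1.** At $T=200$, a horizon used in [1], this gives $\gamma D\approx5.7$. Memoryless channel inversion with a fixed scale gives $100.5$ at the same power and bandwidth.

### B. Hybrid Design for Long Horizons

The error of the linear filter still grows with $T$. To stop this growth, the devices restart the filter after slightly more than $\sqrt K$ rounds and send their running totals digitally. No spare channel uses exist, so the digits are superposed on attenuated fresh updates.

**Proposition 2.** As $K\to\infty$, uniformly in $N$ and $T$,
$$D^\star\le(1+o(1))\frac{\ln^2K}{4\pi^2\gamma}.$$

*Proof.* See Appendix B. ∎

### C. Filtering Actual Gradients

Actual gradients have a persistent mean, which an undamped filter would amplify. We therefore use the damped square-root filter of [16]. Set
$$\alpha=\lambda\phi L,\qquad c_i=4^{-i}\binom{2i}i,\qquad\ell=1+\frac1\pi\ln\frac1\alpha,\qquad V=6\ell\phi\xi^2+\frac{10\phi^2K\chi G_0}\alpha.$$
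Use the transceiver of Section IV-A with $C_{t\tau}=c_{t-\tau}(1-\alpha)^{t-\tau}$ and $\eta=N\sigma^2\gamma/V$.

**Proposition 3.** Suppose that Assumptions 1–3 hold, $4\alpha\sqrt\chi\le1$, and $\epsilon:=5\lambda^2L^2\ell V/(K^2\gamma)\le G_0$. Then this transceiver satisfies (1), and $G\le G_0+\epsilon$.

*Proof.* See Appendix C. ∎

For $\lambda\propto T^{-1/2}$, the error-free bound $G_0$ has order $T^{-1/2}$, while $\epsilon=O(\ln^2T/(\gamma T))$.

## V. Optimality Among All Transceivers

### A. Linearization of Many-Device Codes

Suppose that a linear encoder $C$ and a linear decoder $W$ compute a target matrix $A$. Then $A=WC$, so $\operatorname{tr}A\le\|W\|_F\|C\|_F$. The two factors measure error and energy. The next theorem extracts such a factorization from an arbitrary code.

**Theorem 3 (Linearization).** Let $z\ge2$ be an integer, $K\ge z^{210}$, and $n\ge1$. Let $S_1,\dots,S_K,Z$ be independent $\mathcal N(0,I_n)$ vectors, let $X_k=f_k(S_k)\in\mathbb R^n$ be square integrable, and let $I\preceq A\preceq zI$. Suppose that
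$$e=g\Big(\sum_kX_k+Z\Big)-A\sum_kS_k\quad\text{satisfies}\quad\mathbb E\|e\|^2\le nz.$$
Put $W=\mathbb E[eZ^{\mathsf T}]$. Then $\|W\|_F^2\le\mathbb E\|e\|^2$. Moreover, outside a set of at most $4K/z$ devices, every $k$ with $\mathbb E\|X_k\|^2\le nz$ admits a matrix $C_k$ such that
$$C_kC_k^{\mathsf T}\preceq\mathbb E[X_kX_k^{\mathsf T}],\qquad\|A-WC_k\|_*\lesssim n/z.\tag{5}$$
The implied constant is absolute.

*Proof.* See Appendix D. ∎

The proof studies the nonlinear part $AS_k-WX_k$ of one device's contribution. This part can be recovered through the interference of other devices, so its information content is limited by the Fisher information of that interference. In turn, large Fisher information forces $X_k$ to look discrete over a long range of noise levels. Since $S_k$ is Gaussian, that discreteness must come from the nonlinear part. It requires more information than the channel supplies, unless both quantities are negligible.

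### B. Lower Bound on the Accumulated Error

**Proposition 4.** Let $x=\lfloor K^c\rfloor$ and $\omega=\mathbb E\min\{|h|^{-2},x\}$. Without any assumption on $\mathbb E|h|^{-2}$, as $K\to\infty$, uniformly in $N$ and $T$,
$$D^\star\ge(1-o(1))\,\frac{\sigma^2\omega}{\bar P}\,\nu^2_{\min\{T,x\}}.$$

*Proof.* See Appendix E. ∎

**Corollary 1 (Rayleigh fading).** If $|h|^2$ is exponential with mean one, then for large $K$ and $2\le T\le K$,
$$D^\star=\Theta\big((\sigma^2/\bar P)\ln K\,\ln^2T\big).$$

*Proof.* Here $\omega=\Theta(\ln K)$, which gives the lower bound. For the upper bound, use Section IV-A but silence a device when $|h_k(t)|^2<K^{-3}$. This replaces $\mathbb E|h|^{-2}$ by at most $3\ln K+1$. If $q\le K^{-3}$ is the silence probability, the omitted filter outputs have, in each coordinate, covariance
$$Kq^2CC^{\mathsf T}+Kq(1-q)\operatorname{diag}(CC^{\mathsf T})\preceq KqT\,I\preceq I/K.$$
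They add at most $\nu_T/K$ to $D$. ∎

**Remark 2.** For fixed $T$, the proofs of Propositions 1 and 4 apply, after rescaling, to any invertible lower triangular matrix $M$ in place of $A_T$. The many-device limit is then $\|M\|_*^2/(T^2\gamma)$. This covers server momentum and varying learning rates.

## VI. Conclusion

Aggregation errors need not accumulate linearly, but no transceiver can avoid the squared logarithm of the smaller of the horizon and the number of devices. For $T\le K^c$, a fixed linear filter is asymptotically optimal among all codes, and global or future CSI brings no first-order gain. Two questions remain open: whether the upper bound in (3) is exact for every $T$, and whether the law survives when the encoders observe past channel outputs.

## Appendix

### A. Proof of Theorem 1

Fix a round. Let $w_{k,\zeta}$, $0\le\zeta<\phi$, be the local iterates started at $w=w(t)$, and put $\delta_k=\max_\zeta\mathbb E\|w_{k,\zeta}-w\|^2$. Minkowski's inequality gives
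$$\sqrt{\delta_k}\le\lambda\Big(\phi\sqrt{\mathbb E\|\nabla F_k(w)\|^2}+\phi L\sqrt{\delta_k}+\sqrt\phi\,\xi\Big).$$
Since $\lambda\phi L\le1/4$,
$$\delta_k\le4\lambda^2\big(\phi^2\,\mathbb E\|\nabla F_k(w)\|^2+\phi\xi^2\big).\tag{6}$$
Therefore $b=\frac1{K\phi}\sum_{k,\zeta}\nabla F_k(w_{k,\zeta})$ satisfies
$$\mathbb E\|b-\nabla F(w)\|^2\le\tfrac14\mathbb E\|\nabla F(w)\|^2+4\lambda^2L^2\phi\xi^2.$$

The sequence $v(t)=w(t)+\lambda a(t-1)$ obeys $v(t+1)=v(t)-\lambda(\theta(t)+d(t))$. We have
$$-\langle\nabla F(v(t)),b\rangle\le-\tfrac12\|\nabla F(w)\|^2-\tfrac14\|b\|^2+\tfrac12\|b-\nabla F(w)\|^2+\lambda^2L^2\|a(t-1)\|^2,$$
$$\mathbb E\|\theta(t)+d(t)\|^2\le2\phi^2\mathbb E\|b\|^2+2\phi\xi^2/K+\mathbb E\|d(t)\|^2.$$
Insert these bounds in the smoothness inequality. The total coefficient of $\mathbb E\|b\|^2$ is nonpositive, so
$$\frac{\mathbb E[F(v(t+1))-F(v(t))]}{\lambda\phi}\le-\tfrac38\mathbb E\|\nabla F(w)\|^2+2\lambda^2L^2\phi\xi^2+\frac{\lambda L\xi^2}K+\lambda^2L^2\mathbb E\|a(t-1)\|^2+\frac{\lambda L}{2\phi}\mathbb E\|d(t)\|^2.$$
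Summing over $t$ proves (2). ∎

### B. Proof of Proposition 2

Treat each coordinate separately. After channel inversion and scaling, the channel is $y=\sum_ku_k+n$, with unit noise variance and power budget $\gamma$. Constants here may depend on $\gamma$.

Put $Q=\lceil2\log_2K\rceil+2$ and $m=\lceil\sqrt KQ^3\rceil$. If $T\le Qm$, Proposition 1 suffices. Otherwise, divide time into frames of $m$ analog rounds followed by $Q$ digital rounds. Counting an incomplete last frame as complete costs a factor $1+O(1/Q)$. Let $R_k(t)=\sum_{\tau\le t}s_k(\tau)$, let $t_i$ be the last analog round of frame $i$, and set $t_0=0$.

*Digital rounds.* Let $q_k(i)$ be the integer nearest to $\sqrt KR_k(t_i)$. Let $2^v$ be the largest power of two dividing $i$. The integer $\Delta_k=q_k(i)-q_k(i-2^v)$ has second moment $O(2^vK^2)$. Expand it as
$$\Delta_k=\sum_{l=0}^{Q-1}b^l\delta_{k,l},\qquad b=2^{1+\lfloor v/Q\rfloor},$$
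where the lower digits lie in $\{0,\dots,b-1\}$ and the top digit is an unrestricted integer. Since $b^{2Q-2}\ge2^vK^2$, every digit has second moment $O(b^2)=O(2^{v/2})$.

In digital round $l$, device $k$ sends
$$u_k=K^{-1/4}s_k(t)+\Lambda\delta_{k,l},\qquad\Lambda^2=64(\sqrt K+1)(Q+v).$$
The server rounds $y/\Lambda$ and obtains $\sum_k\delta_{k,l}+\iota$. Here $\iota$ is the integer nearest to $\zeta/\Lambda$, and $\zeta=K^{-1/4}s(t)+n\sim\mathcal N(0,\sqrt K+1)$. Thus
$$\Lambda^2\,\mathbb E\iota^2\le4\,\mathbb E\big[\zeta^2\mathbf 1\{|\zeta|\ge\Lambda/2\}\big]\lesssim\sqrt K\,e^{-4(Q+v)}.$$
The rounding remainder, multiplied by $K^{1/4}\Lambda$, estimates $s(t)$ with MSE $O(\sqrt K)$. Since $b^Q\le2^{Q+v}$, the decoded digits estimate $\sum_k\Delta_k$ with root MSE $O(2^{-Q-v})$.

By the binary expansion of $i$, the total $\sum_kq_k(i)$ is a sum of such quantities with distinct values of $v$. The quantization errors are centered and independent across devices. Hence, at the end of frame $i$, the server knows $\sum_kR_k(t_i)$ with MSE $O(1)$, uniformly in $i$.

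*Analog rounds.* In frame $i$, use the horizon-$m$ filter of Section IV-A, with a scale $\eta$ chosen below, to track $\sum_k(R_k(t)-R_k(t_{i-1}))$. The first filter input includes the $Q$ updates of the preceding digital rounds. The server adds its digital estimate of $\sum_kR_k(t_{i-1})$.

The diagonal entries of $C^{\mathsf T}C$ and $BB^{\mathsf T}$ are at most $\sqrt m$. The analog energy is therefore at most $\eta(m\nu_m+Q\sqrt m)$. The total squared error in these rounds is at most $m(\sqrt{\nu_m/\eta}+O(1))^2$, and the MSE at $t_i$ is $O(1+\sqrt m/\eta)$.

*Accounting.* In any initial segment of frames, at most a fraction $2^{-v}$ have a given value of $v$. The average digital energy per frame is thus $O(\sqrt KQ^2)=O(m/Q)$. So $\eta=(1-O(1/Q))\gamma/\nu_m$ is feasible.

During the digital rounds, the server adds the coarse estimates of $s(t)$ to its estimate at $t_i$. These rounds contribute $O(Q^3\sqrt K+Q\sqrt m/\eta)=O(m)$ per frame. Hence $D\le(1+o(1))\nu_m^2/\gamma$, and $\nu_m\sim\ln K/(2\pi)$. ∎

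### C. Proof of Proposition 3

Put $\beta=1-\alpha$ and write $\sqrt{1-q}=\sum_ir_iq^i$. The inverse filter has coefficients $r_i\beta^i$. We have $r_i<0$ for $i\ge1$ and $\sum_{i>l}|r_i|=c_l$. Hence
$$\sum_{i\le l}r_i\beta^i=\sqrt\alpha+b_l,\qquad0\le b_l\le c_l\beta^l.$$
Also $\sum_lc_l\beta^l=\alpha^{-1/2}$, and $\sum_lc_l^2\beta^{2l}\le\ell$ because $c_l^2\le1/(\pi l)$ for $l\ge1$.

Let $\tilde n(t)=n(t)/(K\sqrt\eta)$, so that $\mathbb E\|\tilde n(t)\|^2=V/(K^2\gamma)$. Theorem 1 with $d(t)=\sqrt\alpha\,\tilde n(t)$ and $a(t)=\sum_{l<t}b_l\tilde n(t-l)$ gives $G\le G_0+\epsilon\le2G_0$.

To verify (1), split $\theta_k(t)$ into its sampling noise and the sum $\mu_k(t)$ of the exact local gradients. By (6) and Assumption 3,
$$\mathbb E\|\mu_k(t)\|^2\le\tfrac52\phi^2K\chi\,\mathbb E\|\nabla F(w(t))\|^2+8\alpha^2\phi\xi^2.$$
Use orthogonality across rounds for the noise and Young's convolution inequality for $\mu_k$. The time-average second moment of the filter output is at most
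$$2\ell\phi\xi^2+5\phi^2K\chi G/\alpha+16\alpha\phi\xi^2\le V.$$
This output is independent of the fading, so (1) holds. ∎

### D. Proof of Theorem 3

We use three lemmas, proved in Appendix F. In them, $X\in\mathbb R^n$ is square integrable and $G$ denotes a fresh standard Gaussian vector. Put
$$\mathsf h_\varepsilon=\mathsf h(X+\sqrt\varepsilon G),\qquad\Sigma_\varepsilon=\mathbb E\operatorname{Cov}(X\mid X+\sqrt\varepsilon G)\preceq\varepsilon I.$$
The score of a random vector is the gradient of its log density. Its Fisher matrix is the second moment matrix of the score.

**Lemma 1.** Let $X$, $\Theta$, and $Z_0\sim\mathcal N(0,vI)$ be independent. Let $\alpha$ be a function of $(X+Z_0,\Theta)$ and $\beta$ a function of $(Z_0,\Theta)$, both square integrable. Put $H=\mathbb E[\beta Z_0^{\mathsf T}\mid\Theta]/v$. For every $\varepsilon>0$,
$$\mathbb E\operatorname{tr}(H\Sigma_\varepsilon H^{\mathsf T})\le2\,\mathbb E\|\alpha-\beta\|^2+2(\varepsilon/v)^2\,\mathbb E\|\beta\|^2.$$

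**Lemma 2.** Let $V$ be independent of $X$, with a smooth positive density, finite second moment, and finite Fisher matrix $J$. Let $u$ be smooth with Jacobian $u'$, and suppose that $\mathbb E\|u(V)\|^2$ and $\Gamma=\mathbb E[u'(V)^{\mathsf T}u'(V)]$ are finite. For $\delta,v>0$ and $O=u(V)+\delta G$,
$$\mathsf I(X;X+V,O)\le\frac{\mathbb E\|X\|^2}{2v}+\frac12\ln\det\big(I+v(J+\delta^{-2}\Gamma)\big).$$

**Lemma 3.** Let $S\sim\mathcal N(0,I_n)$, $X=f(S)$, $A\succeq I$, and $W\in\mathbb R^{n\times n}$. Let $\Xi$ satisfy $R=\mathsf I(S;\Xi)<\infty$. Suppose that a function $\hat U$ of $\Xi$ satisfies $\mathbb E\|AS-WX-\hat U\|^2\le n\kappa^2$.

(a) For $\mu>0$ and $0<\varepsilon_0<\varepsilon_1$,
$$\mathsf h_{\varepsilon_1}-\mathsf h_{\varepsilon_0}\le R+\mu\sqrt{n\mathbb E\|X\|^2}+\sqrt{n\varepsilon_1(\|W\|_F^2+n\mu^2)}+n\kappa+\frac{n\kappa^2}{2\mu^2\varepsilon_0}.$$

(b) Some matrix $C$ satisfies $CC^{\mathsf T}\preceq\mathbb E[XX^{\mathsf T}]$ and $\|A-WC\|_*\le2R\|A\|+n\kappa$.

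We now prove the theorem. The bound on $\|W\|_F$ is Bessel's inequality. Set
$$s=z^{-26},\qquad j=z^{135},\qquad\delta=z^{-52},\qquad\varepsilon_0=z^{-93},\qquad\varepsilon_1=z^{-7}.$$
Write $Z=Z_1+Z_2+Z_3$, with independent Gaussian parts of variances $s$, $1/2$, and $1/2-s$ per coordinate.

**Step 1: Selecting the devices.** Partition the devices into ordered groups of size $j$, discarding fewer than $j$. For device $k$, let $S_-$ collect the sources of its predecessors in its group. Let $V$ be $Z_1$ plus the sum of their channel inputs. Define
$$r=\mathbb E[e\mid S_-,S_k,Z]-\mathbb E[e\mid S_-,Z].$$
Within a group these vectors are martingale increments. Across groups they are independent and centered given $Z$. They are therefore mutually orthogonal projections of $e$, and their second moments sum to at most $nz$.

Let $\rho,J$ be the score and Fisher matrix of $V$, and let $\rho_+,J_+$ be those of $V+X_k$. The identities $\rho(V)=-\mathbb E[Z_1\mid V]/s$ and $\rho_+(V+X_k)=\mathbb E[\rho(V)\mid V+X_k]$ give
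$$J\preceq I/s,\qquad\mathbb E[\rho(V)Z_1^{\mathsf T}]=-sJ,\qquad\mathbb E\|\rho_+(V+X_k)-\rho(V)\|^2=\operatorname{tr}(J-J_+).\tag{7}$$
The last quantity telescopes to at most $n/s$ within each group.

It follows that all but $4K/z$ devices satisfy
$$\mathbb E\|r\|^2\le nz^{-208},\qquad\mathbb E\big\|\mathbb E[e\mid S_-,Z]-\mathbb E[e\mid Z]\big\|^2\le nzs,\qquad\operatorname{tr}(J-J_+)\le nz^{-108}.\tag{8}$$
Indeed, the first condition fails for at most $z^{209}$ devices. The second fails in at most $1/s$ groups, which contain at most $z^{161}$ devices. The third fails for at most $j/z$ devices per group.

Fix a device that satisfies (8) and $\mathbb E\|X_k\|^2\le nz$. Write $S=S_k$ and $X=X_k$.

**Step 2: Recovering the nonlinear part.** Let $Y'$ be $Z_2+Z_3$ plus the inputs of all devices other than $k$ and its predecessors. Define
$$\psi_+(y)=\mathbb E\,g(y+Y'),\qquad\psi_-(y)=\mathbb E\,g(y+X+Y'),\qquad u(y)=\psi_-(y)-Wy.$$
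The functions $\psi_\pm$ are Gaussian convolutions that converge absolutely almost everywhere, so they are finite and smooth everywhere. By their definition,
$$\psi_+(X+V)-\psi_-(V)-AS=\mathbb E[r\mid S_-,S,Z_1].$$
Put $O=u(V)+\delta G$ and
$$\Xi=(X+V,O),\qquad\hat U=\psi_+(X+V)-W(X+V)-O.$$
Then (8) gives
$$\mathbb E\|AS-WX-\hat U\|^2\le2n\delta^2.\tag{9}$$

Let $\Gamma=\mathbb E[u'(V)^{\mathsf T}u'(V)]$, which is finite by Step 3, and set
$$M=z^{11}J^2+z^{108}\Gamma.$$
Since $z^4J\preceq z^{11}J^2+z^{-3}I$, Lemma 2 with $v=z^4$ yields
$$R:=\mathsf I(S;\Xi)=\mathsf I(X;\Xi)\le\tfrac12\ln\det(I+M)+O(nz^{-3}).\tag{10}$$

**Step 3: Denoising $X$ in the directions of $M$.** Apply Lemma 1 with $Z_0=Z_1$, $\Theta=S_-$, $\alpha=\rho_+(X+V)$, and $\beta=\rho(V)$. By (7), $\mathbb EH=-J$ and $\mathbb E\|\beta\|^2\le n/s$. Jensen's inequality and (8) give
$$\operatorname{tr}(J^2\Sigma_\varepsilon)\lesssim nz^{-108}+n\varepsilon^2z^{78}.\tag{11}$$

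Next take $Z_0=Z_2$, $\Theta=(S_-,Z_1)$, and
$$\alpha=\mathbb E[e\mid\Theta,S,Z_2]-\mathbb E[e\mid S,Z_2],\qquad\beta=\mathbb E[e\mid\Theta,Z_2]-\mathbb E[e\mid Z_2].$$
The term $AS$ cancels in $\alpha$, so $\alpha$ is a function of $(X+Z_2,\Theta)$. Also
$$\alpha-\beta=\mathbb E[r\mid\Theta,S,Z_2]-\mathbb E[r\mid S,Z_2],$$
which has second moment at most $nz^{-208}$.

Split $\beta$ at $\mathbb E[e\mid Z_1,Z_2]$. The first part is controlled by (8), and the second by the Hermite expansion of $\mathbb E[e\mid Z]$. This gives
$$\mathbb E\|\beta\|^2\le nzs+nz\max_{d\ge0}\big[(\tfrac12+s)^d-2^{-d}\big]\lesssim nz^{-25}.$$
Differentiating the Gaussian kernel gives $\psi_-'(V)=2\mathbb E[eZ_2^{\mathsf T}\mid\Theta]$. Since $W=2\mathbb E[eZ_2^{\mathsf T}]$, the matrix in Lemma 1 is $H=u'(V)$. Bessel's inequality and Lemma 1 now show that
$$\operatorname{tr}\Gamma\lesssim nz^{-25},\qquad\operatorname{tr}(\Gamma\Sigma_\varepsilon)\lesssim nz^{-208}+n\varepsilon^2z^{-25}.$$
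Together with (7) and (11), these bounds imply
$$\operatorname{tr}M\lesssim nz^{83},\qquad\operatorname{tr}(M\Sigma_\varepsilon)\lesssim n\varepsilon^2z^{89}\quad\text{for all }\varepsilon\ge\varepsilon_0.\tag{12}$$

**Step 4: Bounding the entropy growth from both sides.** De Bruijn's identity in its estimation form [17] reads
$$\frac{d\mathsf h_\varepsilon}{d\varepsilon}=\frac1{2\varepsilon}\operatorname{tr}(I-\Sigma_\varepsilon/\varepsilon).$$
Put $M_0=2\varepsilon_0M$. The matrix $M_0(M_0+\varepsilon I)^{-1}$ is at most $I$ and at most $M_0/\varepsilon$. Since $I-\Sigma_\varepsilon/\varepsilon\succeq0$,
$$\operatorname{tr}(I-\Sigma_\varepsilon/\varepsilon)\ge\operatorname{tr}\big[M_0(M_0+\varepsilon I)^{-1}\big]-\varepsilon^{-2}\operatorname{tr}(M_0\Sigma_\varepsilon).$$
By (12), the last term is $O(nz^{-4})$, and $\ln\det(I+M_0/\varepsilon_1)\le\operatorname{tr}M_0/\varepsilon_1\lesssim nz^{-3}$. Integrating from $\varepsilon_0$ to $\varepsilon_1$ gives
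$$\mathsf h_{\varepsilon_1}-\mathsf h_{\varepsilon_0}\ge\tfrac12\ln\det(I+2M)-O(nz^{-3}).$$
On the other hand, Lemma 3(a) with $\mu=z^{-4}$, together with (9) and (10), gives
$$\mathsf h_{\varepsilon_1}-\mathsf h_{\varepsilon_0}\le R+O(nz^{-3})\le\tfrac12\ln\det(I+M)+O(nz^{-3}).$$

Let $m_i$ be the eigenvalues of $M$. Since $\ln\frac{1+2m}{1+m}\ge\frac13\min\{m,1\}$ for $m\ge0$, the two bounds imply
$$\sum_i\min\{m_i,1\}\lesssim nz^{-3}.$$
We also have $\ln(1+m)\le\min\{m,1\}\ln(1+z^{86})+mz^{-86}$. Using (10) and (12), we conclude that
$$R\lesssim nz^{-3}\ln z\lesssim nz^{-2}.$$
Lemma 3(b) now gives (5). ∎

### E. Proof of Proposition 4

Normalize $\sigma=1$ and put $z=x^{23}$, so that $z^{210}\le K$. Constants here may depend on $\bar P$ and the law of $h$.

**Step 1: Reduction to one window.** If $T\le x$, use a single window. Otherwise, split the rounds into consecutive windows with lengths between $x/3$ and $x$.

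Fix a window of length $m$ and put $n=Nm$. Condition on $\Omega$, which consists of all channel coefficients, the shared randomness, and all sources and noise before the window. Let $nD_\Omega$ be the conditional total squared accumulated error in the window. Let $nP_\Omega$ be the conditional transmit energy in the window, averaged over devices.

Stack the sources of device $k$ in the window as $S_k$, and stack its signals $|h_k(t)|x_k(t)$ as $X_k$. By causality, $X_k$ is a function of $S_k$. The conditioned past can be absorbed into the decoder. After multiplying the error vector by twice an orthogonal matrix, we are in the setting of Theorem 3 with
$$A=2(A_m^{\mathsf T}A_m)^{1/2}\otimes I_N,\qquad I\preceq A\preceq2xI,\qquad\operatorname{tr}A=2n\nu_m,\qquad\mathbb E\|e\|^2=4nD_\Omega.$$

Call the fading *typical* if, with $t$ ranging over the window,
$$\frac1K\sum_k\max_t|h_k(t)|^2\le x^2,\qquad\min_t\frac1K\sum_k\min\{|h_k(t)|^{-2},x\}\ge\omega-\frac1x.$$
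By Markov's and Chebyshev's inequalities, this fails with probability at most $\mathbb E|h|^2/x+x^5/K=o(1)$. We claim that typical fading, $D_\Omega\le x^2$, and $P_\Omega\le x$ together imply
$$D_\Omega P_\Omega\ge(1-o(1))\,\omega\nu_m^2.\tag{13}$$

**Step 2: The devices use nearly the same matrix.** All but $O(K/x^2)$ devices have maximum power gain at most $x^4$, have transmit energy at most $nx^3$, and satisfy (5). Call these devices *good*, and label one of them $1$. Each good device has $\|C_k\|_F^2\le\mathbb E\|X_k\|^2\le nx^7$.

Suppose that $W$ has $p$ singular values below $x^{-19}$. Let $\Pi$ project onto their left singular vectors. Then
$$p\le\|\Pi A\|_*\le x^{-19}\sqrt n\,\|C_1\|_F+O(n/z)\lesssim nx^{-15}.$$
Split $C_k-C_1$ along the corresponding right singular subspace and its complement. Since $\|W(C_k-C_1)\|_*\lesssim n/z$,
$$\|C_k-C_1\|_*\lesssim\sqrt{pnx^7}+x^{19}n/z\lesssim nx^{-4}.\tag{14}$$

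**Step 3: The trace inequality.** Obtain $\tilde W$ from $W$ by setting its singular values above $x^2$ to zero. There are at most $4n/x^2$ of them, so (5) gives $\operatorname{tr}(\tilde WC_1)\ge\operatorname{tr}A-O(n/x)$. Put
$$Q_k=\operatorname{diag}_t\big(\min\{|h_k(t)|^{-2},x\}\big)\otimes I_N,\qquad\bar Q=\frac1K\sum_{k\text{ good}}Q_k.$$
Typicality gives $\bar Q\succeq(\omega-O(1/x))I$, and $\omega$ is bounded away from zero. By (5), $\|Q_k^{1/2}C_k\|_F^2$ is at most the transmit energy of device $k$. Using (14) and then Cauchy–Schwarz,
$$\begin{aligned}\operatorname{tr}(\tilde WC_1)&=\frac1K\sum_{k\text{ good}}\operatorname{tr}(\tilde W\bar Q^{-1}Q_kC_1)\\&\le\frac1K\sum_{k\text{ good}}\operatorname{tr}(\tilde W\bar Q^{-1}Q_kC_k)+O(n/x)\\&\le\|\tilde W\bar Q^{-1/2}\|_F\sqrt{nP_\Omega}+O(n/x).\end{aligned}$$
Since $\|\tilde W\|_F^2\le4nD_\Omega$ and $\nu_m\ge1/2$, this proves (13).

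**Step 4: Averaging.** Let $\nu$ be the smallest $\nu_m$ over the windows, so that $\nu=(1+o(1))\nu_{\min\{T,x\}}$. Put $D_0=\omega\nu^2/\bar P$. For large $K$, we have $2D_0\le x^2$ and $2\bar P\le x$. Under typical fading,
$$D_\Omega/D_0+P_\Omega/\bar P\ge2-o(1).$$
This is immediate if either ratio exceeds $2$, and otherwise it follows from (13). Take expectations and average over the windows in proportion to their lengths. By (1), $D/D_0+1\ge2-o(1)$. ∎

### F. Proof of Lemmas

**Proof of Lemma 1.** If $\varepsilon>v$, use $\Sigma_\varepsilon\preceq\varepsilon I$ and Bessel's bound $\mathbb E\|H\|_F^2\le\mathbb E\|\beta\|^2/v$.

Otherwise, split $Z_0$ into $B\sim\mathcal N(0,\varepsilon I)$ and an independent Gaussian remainder. Let $\bar\alpha,\bar\beta$ be the averages of $\alpha,\beta$ over the remainder. This averaging multiplies the second moment of the degree-$d$ Hermite component of $\beta$ by $(\varepsilon/v)^d$. Hence
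$$\bar\beta=\mathbb E[\beta\mid\Theta]+HB+\beta_2,\qquad\mathbb E\|\beta_2\|^2\le(\varepsilon/v)^2\mathbb E\|\beta\|^2.$$
Apply the orthogonal projection $\mathrm{Id}-\mathbb E[\,\cdot\mid X+B,\Theta]$ to $\bar\alpha-\bar\beta+\beta_2$. It removes $\bar\alpha$ and $\mathbb E[\beta\mid\Theta]$, and it maps $-HB$ to $H(X-\mathbb E[X\mid X+B])$. The second moment of this vector is $\mathbb E\operatorname{tr}(H\Sigma_\varepsilon H^{\mathsf T})$. The claim follows because projections do not increase second moments. ∎

**Proof of Lemma 2.** Let $B\sim\mathcal N(0,vI)$ be fresh. Since $(V,O)$ is independent of $(X,B)$, data processing gives $\mathsf I(X;X+B+V\mid O)\le\mathsf I(X;X+B)\le\mathbb E\|X\|^2/(2v)$. Therefore
$$\begin{aligned}\mathsf I(X;X+V,O)&\le\mathsf h(X+V+B\mid O)-\mathsf h(V\mid O)\\&\le\frac{\mathbb E\|X\|^2}{2v}+\mathsf h(V+B\mid O)-\mathsf h(V\mid O).\end{aligned}$$
Let $J_O$ be the Fisher matrix of $V$ given $O$. The conditional score is the score of $V$ plus $u'(V)^{\mathsf T}G/\delta$, so $\mathbb EJ_O=J+\delta^{-2}\Gamma$.

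By the matrix Fisher information inequality [18], adding independent $\mathcal N(0,tI)$ noise leaves a Fisher matrix at most $(J_O^{-1}+tI)^{-1}$. Integrating de Bruijn's identity over $0\le t\le v$ bounds the last entropy difference by $\frac12\mathbb E\ln\det(I+vJ_O)$. Concavity of $\ln\det$ completes the proof. ∎

**Proof of Lemma 3.** Write $U=AS-WX$.

(a) Let $B_0\sim\mathcal N(0,\varepsilon_0I)$ and $B'\sim\mathcal N(0,(\varepsilon_1-\varepsilon_0)I)$ be fresh, and put $B_1=B_0+B'$. Since $B'$ is independent of $\Xi$,
$$\mathsf h_{\varepsilon_1}-\mathsf h_{\varepsilon_0}=\mathsf I(B';X+B_1)\le\mathsf h(X+B_1\mid\Xi)-\mathsf h(X+B_0\mid\Xi).\tag{15}$$
Let $W_\mu$ be $W$ with all singular values below $\mu$ raised to $\mu$. Put $\mathsf h_*=\mathsf h(W_\mu^{-1}AS)$.

For the first entropy in (15), note that
$$W_\mu(X+B_1)+\hat U=AS+\Delta,\qquad\Delta=(W_\mu-W)X+W_\mu B_1+\hat U-U.$$
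Apply the Gaussian maximum entropy bound to $S+A^{-1}\Delta$ and use $A\succeq I$. This gives
$$\mathsf h(X+B_1\mid\Xi)\le\mathsf h_*+\sqrt{n\mathbb E\|\Delta\|^2}.$$

For the second entropy, $W_\mu^{-1}(W(X+B_0)+\hat U)$ estimates $W_\mu^{-1}AS$ from $(X+B_0,\Xi)$. Its mean squared error is at most $n(\varepsilon_0+\kappa^2/\mu^2)$, because $\|W_\mu^{-1}W\|\le1$ and $B_0$ is independent of $\hat U-U$. Hence
$$\mathsf I(S;X+B_0,\Xi)\ge\mathsf h_*-\frac n2\ln\big(2\pi e(\varepsilon_0+\kappa^2/\mu^2)\big),$$
and so
$$\mathsf h(X+B_0\mid\Xi)=\mathsf h(B_0)+\mathsf I(S;X+B_0,\Xi)-R\ge\mathsf h_*-R-\frac{n\kappa^2}{2\mu^2\varepsilon_0}.$$
Insert both bounds in (15) and apply Minkowski's inequality to $\Delta$.

(b) Put $\hat S=\mathbb E[S\mid\Xi]$, $S^\circ=S-\hat S$, and $C=\mathbb E[XS^{\circ\mathsf T}]$. Since $\operatorname{Cov}S^\circ\preceq I$, Cauchy–Schwarz gives $CC^{\mathsf T}\preceq\mathbb E[XX^{\mathsf T}]$.

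A law with mean $m$ has relative entropy at least $\|m\|^2/2$ from $\mathcal N(0,I)$, so $\mathbb E\|\hat S\|^2\le2R$. Since $S^\circ$ is orthogonal to functions of $\Xi$,
$$A-WC=A\,\mathbb E[\hat S\hat S^{\mathsf T}]+\mathbb E[(U-\hat U)S^{\circ\mathsf T}].$$
The two terms have nuclear norms at most $2R\|A\|$ and $n\kappa$. ∎
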